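# The Size of Price-Independent Linear Relaxations for Winner Determination in Discount Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discount auction, each of $N$ suppliers quotes prices for $M$ items and a discount that grows with the number of items bought. Kameshwaran, Benyoucef and Xie strengthened the linear relaxation of the winner determination problem with $NM^2$ cuts. We determine how far this relaxation can be compressed when the constraints are independent of the prices and the prices lie in a fixed interval. Arbitrary auxiliary variables are allowed. For one of their marginally decreasing discount functions, every relaxation that matches their bound has $\Omega(NM^2)$ inequalities. If a relative loss $\varepsilon$ is tolerated and each bid is modelled separately, then $M\min\{M,\varepsilon^{-1/2}\}$ inequalities per bid are necessary and sufficient, up to powers of $\ln M$. The upper bound holds for all concave or convex discount functions bounded away from 100%.

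*Key words:* Discount auctions, linear relaxation, valid inequalities, extended formulations, lower bounds.

## 1. Introduction

Discount auctions [9] let a buyer procure heterogeneous items from suppliers who reward large orders. Choosing the cheapest allocation is NP-hard. Kameshwaran, Benyoucef and Xie [10] solve this problem by branch-and-cut, using a family of $NM^2$ valid inequalities. In their experiments these cuts bring duality gaps as high as 70% below 1%. They also note that so many constraints make the linear programs slow. Since the bids contain only $O(NM)$ numbers, one may hope to obtain the same bound, or nearly the same, from a much smaller linear program.

Earlier work encourages this hope. The constraints that [10] writes for one bid are the disjunctive formulation [1] of the cardinality indicating polytope. Pashkovich [15] proved that its quadratic size is optimal among *symmetric* formulations. Without symmetry, however, sorting networks describe that polytope with $O(M\ln M)$ inequalities [6,7,15]. Some curved convex sets can be approximated at a cost that is only logarithmic in $1/\varepsilon$ [2], and even a Cartesian product can need fewer inequalities than its factors need together [11]. Conforti, Di Summa and Faenza [5] show that disjunctive formulations are optimal in the worst case, but they count additional variables, and for specially constructed polytopes.

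In this paper, we find the tradeoff between size and accuracy. We consider relaxations whose constraints may depend on the discount functions but not on the prices, and we require accuracy for prices in $[1/5,100]$. The lower bounds use the marginally decreasing discount function of [10] with a maximum discount of 10%, together with one bid that offers no discount. No symmetry is assumed.

- If each bid has its own subsystem of constraints, as in [10], then coming within a factor $1-\varepsilon$ of the bound of [10] takes $\Omega(M\min\{M,\varepsilon^{-1/2}\}/\ln^{10}M)$ inequalities per bid.
- Matching that bound takes $\Omega(NM^2)$ inequalities, even if the bids share variables and constraints.
- For concave or convex discounts bounded away from 100%, accuracy $\varepsilon$ is attained with $O(M\min\{M,\varepsilon^{-1/2}\ln M\})$ inequalities per bid.

Our starting point is the factorization argument of Yannakakis [17], in the approximate form of [3]. The exact bound counts rectangles, as in [8], for a threshold pattern of zeros similar to one in [15]. The approximate bound is the main technical step. It borrows the Fourier analysis of slack functions on randomly placed instances from [4], and the rounding and counting of combinations from [16]. The construction refines the piecewise use of McCormick's inequalities [12].

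Section 2 fixes the notation. Section 3 defines the relaxations and states the theorems. Section 4 constructs the prices for the lower bounds, which are proved in Sections 5 and 6. Section 7 gives the smaller relaxation, and Section 8 lists what remains open.

## 2. Discount auctions

The items form the set $[M]=\{1,\dots,M\}$. Bid $j\in[N]$ has prices $Q_j^m>0$ and discounts $0\le\theta_j^1\le\dots\le\theta_j^M<1$. Its *rate* for $i$ items is $f_j(i)=1-\theta_j^i$. A nonempty bundle $S$ costs
$$c_j(S)=f_j(|S|)\,Q_j(S),\qquad Q_j(S)=\sum_{m\in S}Q_j^m,$$
and $c_j(\emptyset)=0$. There is also a *flat bid* $j=0$, with $f_0\equiv1$ and prices $a^m=Q_0^m$. An *allocation* is a partition $(S_0,\dots,S_N)$ of the items, with empty parts allowed. Its cost is $\sum_jc_j(S_j)$.

Prices are *moderate* if all of them, including those of the flat bid, lie in $[1/5,100]$. In the lower bounds, each of the bids $1,\dots,N$ has the following discount function from [10, Section 7.1]:
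$$\theta^i=\frac1{10}\left(1-\Big(\frac{M-i}{M-1}\Big)^2\right).\tag{1}$$

We write $|u|$ for the sum of the coordinates of a nonnegative vector, $\mathbf 1_S$ for the incidence vector of $S$, $\mathbf 1[\cdot]$ for an indicator, and $t_+=\max\{t,0\}$. In the lower bounds, $M$ exceeds a sufficiently large absolute constant.

## 3. Linear relaxations and their size

### 3.1. The relaxation with cuts

The relaxation of [10] minimizes $\sum_{j,i,m}f_j(i)Q_j^mw_j^{im}$ subject to
$$\sum_iv_j^i\le1,\qquad\sum_mw_j^{im}=i\,v_j^i,\qquad\sum_{j,i}w_j^{im}=1,\qquad0\le w_j^{im}\le v_j^i.\tag{2}$$
The inequalities $w_j^{im}\le v_j^i$ are the cuts. Let $\mathrm{LP}$ denote the optimal value.

For integers $i\le i'$, the polytope $\{u\in[0,1]^M:i\le|u|\le i'\}$ has integral vertices. Each of its points is therefore the vector of marginals of a random set with size in $[i,i']$. Applying this to $(w_j^{im}/v_j^i)_m$ gives
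$$\mathrm{LP}=\min\Big\{\sum_j\mathbb E\,c_j(S_j):\ S_j\text{ random sets with }\sum_j\Pr(m\in S_j)=1\ \ \forall m\Big\}.\tag{3}$$
In particular,
$$c_j(S)\ge a(S)\ \ \forall j,S\quad\Longrightarrow\quad\mathrm{LP}=a([M])=\text{the integer optimum}.\tag{4}$$

### 3.2. Competing relaxations

Encode an allocation by $x_j^m=\mathbf 1[m\in S_j]$ and $z_j^m=f_j(|S_j|)x_j^m$, with $z_j=0$ if $S_j=\emptyset$. Its cost is $\sum_{j,m}Q_j^mz_j^m$.

**Definition 1.** Fix $M$, $N$ and the discount functions. A *relaxation* is a system of linear equations and inequalities in $(x,z)$ and any auxiliary variables, such that the encoding of every allocation extends to a feasible point. Its *size* is the number of inequalities. Its *bound* for given prices is the minimum of $\sum Q_j^mz_j^m$ over the system. It is *$\varepsilon$-accurate* if the bound is at least $(1-\varepsilon)\mathrm{LP}$ for all moderate prices.

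**Definition 2.** A relaxation is *separable* if it consists of the constraints $z_0=x_0\ge0$ and $\sum_jx_j^m=1$, and of one subsystem for each $j\in[N]$. That subsystem involves only $x_j$, $z_j$ and auxiliary variables of its own.

With $x_j^m=\sum_iw_j^{im}$ and $z_j^m=\sum_if_j(i)w_j^{im}$, and with the flat bid written as in Definition 2, system (2) is separable and $0$-accurate. It has $O(M^2)$ inequalities per bid.

**Theorem 1.** *Let bids $1,\dots,N$ have discount function (1), and let $0<\varepsilon<1$. In a separable $\varepsilon$-accurate relaxation, the subsystem of each of these bids has*
$$\Omega\big(M\min\{M,\varepsilon^{-1/2}\}/\ln^{10}M\big)$$
*inequalities, with an absolute implied constant. For $N=1$, this bounds the size of every $\varepsilon$-accurate relaxation, separable or not.*

**Theorem 2.** *Let bids $1,\dots,N$ have discount function (1), and let $n=\lfloor M/10\rfloor$. Every $0$-accurate relaxation, separable or not, has size at least $Nn(n-1)$.*

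**Theorem 3.** *Fix $\delta<1$. Suppose that each discount function is concave or convex and at most $\delta$. For $0<\varepsilon<1$, there is a separable $\varepsilon$-accurate relaxation with $O(M\min\{M,\varepsilon^{-1/2}\ln M\})$ inequalities per bid. The implied constant depends only on $\delta$.*

### 3.3. Slack functions

The following lemma is standard [3,17].

**Lemma 1.** *For a relaxation of size $R$, there are $R$ nonnegative functions on the allocations such that, for all prices with a finite bound, the function "cost minus bound" is a nonnegative combination of them. Suppose that the relaxation is separable and has $R_j$ inequalities for bid $j$. Then $R_j+M+1$ functions, one of them constant, suffice on the allocations that use only bids $0$ and $j$.*

PROOF. Fix a feasible extension of each allocation, and take the slacks of the inequalities at these points. By duality, on the feasible set the objective minus its minimum is a nonnegative combination of the slacks. In the separable case, use one fixed extension of the empty bundle for every other bid. The slacks of those bids are then constant. ∎

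## 4. A family of prices

We construct prices for which a bid with discount function (1) ties with the flat bid at many different order sizes.

Let $n=\lfloor M/10\rfloor$, $2\le L\le n$ and $\Delta=\lfloor n/L\rfloor$. *Level* $s\in[L]$ has size $i_s=\lfloor M/2\rfloor+s\Delta$ and rate $\phi_s=f(i_s)$. Split the items into

- $n$ *probes*, identified with $[n]$;
- a group $C_0$ of $n$ items, and groups $C_1,\dots,C_{L-1}$ of $\Delta$ items each;
- at least $0.7M$ *fillers*.

A bundle is *regular of level $s$* if it has $i_s$ items, contains $C_0,\dots,C_{s-1}$, and is disjoint from the other groups $C_t$. Its *pattern* $x\in\{0,1\}^n$ records the probes it contains. Since $3n\le i_s\le0.6M$, we can use fillers to fix a regular bundle $S(x,s)$ for each pattern and level.

For $u\in[0,1]$, put $i=M-(M-1)u$ and $\phi=0.9+0.1u^2$, so that $\phi=f(i)$ when $i$ is an integer. Define $\psi(\phi)=i\,(\phi-\frac12)$. For $u>0$,
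$$\psi'(\phi)=M-(M-1)\Big(\frac2u+\frac{3u}2\Big).$$
This increases with $u$, so $\psi$ is strictly convex on $[0.9,1]$. The levels have $u\in[0.4,0.5]$, with spacing $\Delta/(M-1)$. Hence
$$3M\le-\psi'(\phi_1)\le5M,\qquad W_t:=\psi'(\phi_t)-\psi'(\phi_{t+1})\in[6.5\Delta,\,11\Delta].$$

Let the tangents at $\phi_t$ and $\phi_{t+1}$ meet at $\kappa_t\in(\phi_{t+1},\phi_t)$. As $\psi''=\Theta(M)$ in this range, $\phi_t-\kappa_t=\Theta(\Delta/M)$. If $\Lambda$ is the tangent at $\phi_1$, the maximum of the $L$ tangents is
$$\Phi(\phi)=\Lambda(\phi)+\sum_{t=1}^{L-1}W_t(\kappa_t-\phi)_+.$$
We have $\Phi\le\psi$, with equality exactly at $\phi_1,\dots,\phi_L$.

**Lemma 2.** *Give each probe $m$ a number $q_m\in[-\frac14,\frac14]$ and an index $t_m\in[L-1]$. Suppose that $\omega_t:=\sum_{m:t_m=t}|q_m|\le6\Delta$ for every $t$. Then there are prices $Q^m,a^m\in[\frac14,60]$ for which $D(S)=c(S)-a(S)$ is positive on all nonempty bundles that are not regular, while on a regular bundle with pattern $x$ and level $s$,*
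$$D(S)=\sum_{m\in[n]}|q_m|\,|\phi_s-\kappa_{t_m}|\;\mathbf 1\big[x_m\ne\mathbf 1[q_m<0]\oplus\mathbf 1[s>t_m]\big].\tag{5}$$
*Here $\oplus$ is addition modulo 2.*

PROOF. We specify the two prices of item $m$ through the affine function
$$\ell_m(\phi)=(Q^m-1)\phi-(a^m-\tfrac12).$$
For $S\neq\emptyset$ and $\phi=f(|S|)$, we then have $D(S)=\psi(\phi)+\sum_{m\in S}\ell_m(\phi)$. Choose

- $\ell_m=0$ for a filler;
- $\ell_m=q_m(\phi-\kappa_{t_m})$ for a probe;
- $\ell_m=(W_t-\omega_t)(\phi-\kappa_t)/\Delta$ for $m\in C_t$ with $t\ge1$;
- $\ell_m=\ell_*/n$ for $m\in C_0$, where $\ell_*=-\Lambda+\sum_{m:q_m<0}|q_m|(\phi-\kappa_{t_m})$.

On $C_t$ with $t\ge1$, the slope lies in $[\frac12,11]$. The slope of $\ell_*$ lies in $[3M,5M+n/4]$, and $-0.3M\le\ell_*(\phi_1)<0$. So the root of $\ell_*$ lies in $(\phi_1,1.1]$. These estimates place all prices in $[\frac14,60]$.

The identity $(\phi-\kappa)_+=(\kappa-\phi)_++\phi-\kappa$ gives $\ell_*+\sum_{m\notin C_0}\min\{0,\ell_m\}=-\Phi$. Therefore, at $\phi=f(|S|)$,
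$$D(S)=(\psi-\Phi)+\sum_{m\notin C_0}\big(\mathbf 1[m\in S]\,\ell_m-\min\{0,\ell_m\}\big)-\frac{|C_0\setminus S|}{n}\,\ell_*.\tag{6}$$

Suppose that $\ell_*(\phi)<0$, as is the case at every level. Then all terms of (6) are nonnegative. The terms other than those of the probes vanish together exactly when $S$ is regular, and the probe terms give (5).

If $\ell_*(\phi)\ge0$, then $\phi>\phi_1$, so $\ell_m(\phi)\ge-1/40$ for every item. Hence $\phi Q^m-a^m=\phi-\frac12+\ell_m(\phi)>0$ for every item, and $D(S)>0$. ∎

## 5. Relaxations that match the bound

PROOF OF THEOREM 2. Take $L=n$ and all $q_m=0$, and give all $N$ bids the prices of Lemma 2. Then $D_j=c_j-a$ vanishes on the empty and the regular bundles, and is positive elsewhere. Order the pairs $(j,s)\in[N]\times[L]$ lexicographically.

A *test* is a triple $(m,j,t)\in[n]\times[N]\times[L-1]$. For a test and a small $\eta>0$, we perturb the prices in two steps.

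First, let $p_{j'}$ be $2$, $1$ or $0$ according as $j'<j$, $j'=j$ or $j'>j$. Add $\eta\kappa_t$ to $a^m$, and add $\eta p_{j'}$ to $Q_{j'}^m$ for each $j'\in[N]$. On regular bundles, $D_{j'}$ becomes $\eta x_m(p_{j'}\phi_s-\kappa_t)$.

Second, change the price in bid $j'$ of one item from each of $C_0,\dots,C_{L-1}$, by amounts $e_0,\dots,e_{L-1}$. This adds $\phi_s(e_0+\dots+e_{s-1})$ at level $s$. Choose the amounts, which are proportional to $\eta$, so that this equals $\eta(\kappa_t-p_{j'}\phi_s)_+$ for every $s$. On regular bundles we now have
$$D_{j'}=\eta\,|p_{j'}\phi_s-\kappa_t|\;\mathbf 1\big[x_m\ne\mathbf 1[(j',s)>(j,t)]\big],\tag{7}$$
and the factor before the indicator is positive.

For small $\eta$, the prices are moderate and $D_{j'}$ stays positive on the other nonempty bundles. By (4), the bound of the relaxation is $a([M])$. So (7) is the cost minus the bound for the allocation that gives $S(x,s)$ to bid $j'$ and the rest to the flat bid. By Lemma 1, the functions (7) of $(x,j',s)$, over all tests, are nonnegative combinations of the same $R$ nonnegative functions.

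Say that one such function $g$ *serves* the quadruple $(m,j,t,x)$, where $x_m=1$, if $g(x,j,t)>0$ and $g$ vanishes at all zeros of test $(m,j,t)$. By (7), each of the $Nn(n-1)2^{n-1}$ quadruples is served.

Fix $g$, and let $I$ be the set of probes $m$ in the quadruples it serves. Each $m\in I$ occurs with only one pair $(j,t)$. Indeed, if $(j,t)<(j',t')$ and $x_m=1$, then $(x,j',t')$ is a zero of test $(m,j,t)$. Also, for any fixed pair $(j',s)$, the function $g(\cdot,j',s)$ is nonzero only where every coordinate in $I$ takes one prescribed value. Thus $g$ serves at most $|I|\,2^{n-|I|}\le2^{n-1}$ quadruples, and $R\ge Nn(n-1)$. ∎

## 6. Relaxations that approximate the bound

When $\varepsilon>0$, the cost minus the bound need not have zeros, and the effect of one probe can be far below the permitted error. We therefore place whole blocks of probes at many levels simultaneously. We show that each block needs many slack functions, and that a given slack function is rarely useful without also using up the permitted error.

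### 6.1. Random designs

Let $2\ln n\le J\le n/(2\ln^3n)$, and put
$$L=2J+1,\qquad\nu=\frac n{2J}\ge\ln^3n,\qquad\xi=\frac{\ln n}J.$$
A *design* consists of disjoint *blocks* $U_1,\dots,U_J\subseteq[n]$, patterns $b_h\in\{0,1\}^{U_h}$, and distinct levels $\tau_1,\dots,\tau_J\in[2J]$. It is *balanced* if $\nu/2\le|U_h|\le2\nu$ for all $h$.

Let $d_h(x,s)$ be the Hamming distance from $x|_{U_h}$ to $b_h$ if $s\le\tau_h$, and to the complementary pattern $\bar b_h$ if $s>\tau_h$. We say that $x$ *fits* block $h$ at level $s$ if $d_h(x,s)=0$.

**Proposition 1.** *Let $n$ be large, and let $g_1,\dots,g_R$ be nonnegative functions on $\{0,1\}^n\times[L]$. Suppose that for each balanced design some nonnegative combination $\sum_k\lambda_kg_k$ has the form*
$$F(x,s)=\rho+\sum_h\alpha(s,\tau_h)\,d_h(x,s),\tag{8}$$
*where $0\le\rho\le\nu/200$, $0\le\alpha\le n$ and $\alpha(\tau,\tau)=1$. The number $\rho$ may depend on the design. Then $R\ge nJ/\ln^7n$.*

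The proof occupies Sections 6.1–6.4. Assume throughout that $R<nJ/\ln^7n$.

Discard zero functions and scale each $g_k$ to have maximum $1$. Then $\lambda_k\le\max F\le2n^2$. Next add $n^{-5}$ to each $g_k$, which increases $\rho$ by at most $1$. We may thus assume
$$n^{-5}\le g_k\le2,\qquad\lambda_k\le2n^2,\qquad\rho\le\nu/100.$$

We draw the design at random. Independently, each probe joins each block with probability $1/(2J)$ and joins no block with probability $1/2$. The patterns are uniform, and $h\mapsto\tau_h$ is an independent uniform injection. By the Chernoff bound, the design is balanced with probability $1-o(1)$.

For a function $g$ on a cube, write $g=\sum_T\hat g(T)\chi_T$, where $\chi_T(x)=(-1)^{\sum_{m\in T}x_m}$. The hypercontractive inequality [14, Chapter 9] states that, under the uniform measure,
$$\sum_Tp^{|T|}\hat g(T)^2\le\|g\|_{1+p}^2\qquad(0\le p\le1).$$

**Lemma 3.** *Let $g:\{0,1\}^W\to[n^{-5},2]$ have mean $\mu$. Let $U$ contain each element of $W$ independently with probability $p\le2/J$. Let $\mathcal T$ be a possibly random family of subsets of $U$, each of size at least $d\in\{1,2\}$. Given $U$ and $\mathcal T$, let $b$ be uniform on $\{0,1\}^U$. Then*
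$$\Pr\Big(\Big|\sum_{T\in\mathcal T}\hat g(T)\chi_T(b)\Big|\ge\mu/8\Big)=O(\xi^d).$$

PROOF. Let $p_0=1/\ln n\ge p$. Since $\mathbb E g^{1+p_0}\le2^{p_0}\mu$, we have $\|g\|_{1+p_0}\le(2n^5)^{p_0}\mu\le e^6\mu$. By orthogonality and hypercontractivity, the second moment of the sum is at most
$$\sum_{|T|\ge d}p^{|T|}\hat g(T)^2\le(p/p_0)^de^{12}\mu^2.$$
Apply Markov's inequality. ∎

### 6.2. The contribution of one slack function

Fix one function $g=g_k$, and define the following means of $g(\cdot,s)$.

- $B(s)$ is the mean over the $x$ that fit all blocks at level $s$. Put $Z=\sum_sB(s)$.
- $A_h(s)$ is the mean over the $x$ that fit all blocks other than $h$ at level $s$, with no condition on $U_h$.
- $B_h^0(s)$ and $B_h^1(s)$ are defined like $A_h(s)$, with the further condition $x|_{U_h}=b_h$ and $x|_{U_h}=\bar b_h$, respectively.

The numbers $A_h(s)$, $B_h^0(s)$ and $B_h^1(s)$ do not depend on $\tau_h$. Moreover, $A_h(s)$ does not depend on $(U_h,b_h)$.

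Block $h$ is *visible* at $s$ if at least one of $B_h^0(s),B_h^1(s)$ is less than $A_h(s)/2$. It is *doubly visible* if both are.

Condition on all data except $(U_h,b_h)$. Each probe outside the other blocks then lies in $U_h$ independently with probability $1/(J+1)$. Expand the restriction of $g(\cdot,s)$ to the $x$ that fit the other blocks. Then $B_h^e(s)-A_h(s)$ is the Fourier sum over the nonempty $T\subseteq U_h$. The average of these two differences is the sum over the nonempty $T\subseteq U_h$ of even size. Under this conditioning, Lemma 3 gives
$$\Pr(h\text{ visible at }s)=O(\xi),\qquad\Pr(h\text{ doubly visible at }s)=O(\xi^2).\tag{9}$$

Let $V$ be the set of blocks $h$ that are visible at $\tau_h$, and let $V'$ be the set of those doubly visible at $\tau_h$. Define
$$\sigma_h=\mathbf 1[h\in V\setminus V']\,\frac{A_h(\tau_h)}{A_h(\tau_h)+Z},\qquad\Gamma=|V|\sum_h\sigma_h.$$

**Lemma 4.** $\mathbb E\,\Gamma=O(\ln^3n/J)$.

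PROOF. *Step 1: averaging over $\tau_h$.* Fix all data except $\tau_h$, and write $A,B^0,B^1$ for $A_h,B_h^0,B_h^1$. Let
$$\pi_h=\frac{\sum_sA(s)\,\mathbf 1[h\text{ visible at }s]}{\sum_sA(s)}.$$
Write $Z(\tau)$ and $\sigma_h(\tau)$ for the values obtained with $\tau_h=\tau$, so that
$$Z(\tau)=\sum_{s\le\tau}B^0(s)+\sum_{s>\tau}B^1(s).$$
We claim that $\sum_\tau\sigma_h(\tau)=O(\pi_h\ln n)$.

If $\pi_h\le\frac12$, the levels where $h$ is not visible give $Z(\tau)\ge\frac14\sum_sA(s)$ for every $\tau$. The sum is then at most $4\pi_h$.

If $\pi_h>\frac12$, it suffices to bound the sum by $O(\ln n)$. Every $\tau$ with $\sigma_h(\tau)>0$ has $B^0(\tau)\ge A(\tau)/2$ or $B^1(\tau)\ge A(\tau)/2$. List the levels of the first kind in increasing order, and those of the second kind in decreasing order. If $s_1,s_2,\dots$ is either list, then
$$A(s_l)+Z(s_l)\ge\tfrac12\big(A(s_1)+\dots+A(s_l)\big).$$
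So each list contributes at most
$$2\sum_l\frac{A(s_l)}{A(s_1)+\dots+A(s_l)}\le2\big(1+\ln(2Ln^5)\big).$$
This proves the claim. Since $\tau_h$ is uniform on $J+1$ values,
$$\mathbb E[\sigma_h\mid\text{all data except }\tau_h]=O(\pi_h\ln n/J).\tag{10}$$
By (9), we also have
$$\mathbb E[\pi_h\mid\text{all data except }(U_h,b_h)]=O(\xi).\tag{11}$$
Hence $\mathbb E\,\sigma_h=O(\xi\ln n/J)$.

*Step 2: two blocks.* Let $h'\ne h$. The event $h'\in V$ depends on $\tau_h$ only through whether block $h$ is set to $b_h$ or to $\bar b_h$ at level $\tau_{h'}$. Let $\mathcal D$ be the event that $h'$ is visible at $\tau_{h'}$ for at least one of these two settings. It does not depend on $\tau_h$, so (10) gives
$$\mathbb E\big[\sigma_h\mathbf 1[h'\in V]\big]=O(\ln n/J)\;\mathbb E[\pi_h\mathbf 1_{\mathcal D}].\tag{12}$$
As in (9), $\mathcal D$ has probability $O(\xi)$ given all data except $(U_{h'},b_{h'})$.

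Condition on all the levels $\tau_1,\dots,\tau_J$, and on the blocks and patterns other than those of $h$ and $h'$. Restrict $g(\cdot,\tau_{h'})$ to the $x$ that fit those other blocks, and let $\mu$ be its mean. Each of $h,h'$ can be set to its pattern or to the complement. For each of the four settings, the mean with both blocks set is
$$\mu+X+X'+X''.$$
Here $X$ collects the Fourier terms with $\emptyset\ne T\subseteq U_h$, and $X'$ those with $\emptyset\ne T\subseteq U_{h'}$. The sum $X''$ collects the terms with $T\subseteq U_h\cup U_{h'}$ meeting both blocks. The mean with only block $h$ set is $\mu+X$.

Let $\mathcal G$, $\mathcal G'$ and $\mathcal G''$ be the events that $|X|$, $|X'|$ and $|X''|$, respectively, is at least $\mu/8$ for some setting. By Lemma 3, their probabilities are $O(\xi)$, $O(\xi)$ and $O(\xi^2)$. If none occurs, then $\mu+X+X'+X''\ge(\mu+X)/2$ for all settings. Consequently,
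$$\mathcal D\subseteq\mathcal G'\cup\mathcal G''\cup(\mathcal G\cap\mathcal D).$$

The event $\mathcal G$ is determined by $(U_h,b_h)$, so $\Pr(\mathcal G\cap\mathcal D)=O(\xi^2)$. The event $\mathcal G'$ is determined by $(U_{h'},b_{h'})$, so (11) gives $\mathbb E[\pi_h\mathbf 1_{\mathcal G'}]=O(\xi^2)$. As $\pi_h\le1$, we conclude that $\mathbb E[\pi_h\mathbf 1_{\mathcal D}]=O(\xi^2)$.

Finally, $\Gamma=\sum_h\sigma_h+\sum_{h\ne h'}\sigma_h\mathbf 1[h'\in V]$. Step 1 and (12) yield
$$\mathbb E\,\Gamma=O(\xi\ln n+J\xi^2\ln n)=O(\ln^3n/J).\qquad∎$$

### 6.3. Each block needs many slack functions

Let $r=\lfloor\nu/\ln^2n\rfloor$. Let $P_h$ be the set of points $(x,\tau_h)$ such that $x$ fits all blocks other than $h$ at level $\tau_h$. On $P_h$, the function (8) equals $\rho+d_h$.

**Lemma 5.** *With probability $1-o(1)$, the design is balanced and has the following property for every $h$. If $G$ is a combination of at most $r$ of the $g_k$, with coefficients in $[0,2n^2]$, and $G\le\nu/100+d_h$ on $P_h$, then the mean of $G$ on $P_h$ is at most $\nu/16$.*

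PROOF. Round the coefficients down to multiples of $1/n$. This lowers $G$ by at most $1$. There are at most $(R(2n^3+1))^r=e^{o(\nu)}$ rounded combinations.

Fix one of them, a block $h$, and all data except $b_h$, with $|U_h|\le2\nu$. For $y\in\{0,1\}^{U_h}$, let $H(y)$ be the mean of the combination over the points of $P_h$ with $x|_{U_h}=y$. The function $H$ does not depend on $b_h$. Let $Y$ be the set of patterns $b$ such that
$$H(y)\le\nu/100+\operatorname{dist}(y,b)\quad\text{for all }y.$$

A violation of the lemma that rounds to this combination requires $b_h\in Y$ and $\mathbb E_yH(y)>\nu/16-1$. These imply $\mathbb E_y\operatorname{dist}(y,Y)\ge\nu/20$.

McDiarmid's inequality [13] states that a $1$-Lipschitz function of $u$ uniform bits falls at least $t$ below its mean with probability at most $e^{-2t^2/u}$. Applied to $\operatorname{dist}(\cdot,Y)$, it shows that a uniform pattern lies in such a set $Y$ with probability at most $e^{-\nu/400}$. A union bound over the blocks and the rounded combinations completes the proof. ∎

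### 6.4. Proof of Proposition 1

A subscript $k$ now marks the quantities of Section 6.2 for $g_k$. By (9), Lemma 4 and the assumption on $R$,
$$\mathbb E\sum_k|V_k'|=O(RJ\xi^2)=O(n/\ln^5n)=o(Jr),\qquad\mathbb E\sum_k\Gamma_k=O(n/\ln^4n).$$
By Markov's inequality, some design satisfies Lemma 5 together with
$$\sum_k|V_k'|\le\frac{Jr}4,\qquad\sum_k\Gamma_k<\frac n{100\ln^3n}.\tag{13}$$
Fix this design and its combination (8), and put $y_{kh}=\lambda_kA_{k,h}(\tau_h)$. Averaging (8) gives
$$\sum_k\lambda_kB_k(s)=\rho\quad\text{for all }s,\qquad\sum_ky_{kh}=\rho+\frac{|U_h|}2\in\Big[\frac\nu4,\,2\nu\Big].$$

At least $J/2$ blocks belong to $V'_k$ for at most $r/2$ indices $k$. Consider such a block $h$. At most $2\nu/\ln^3n\le r/2$ indices have $y_{kh}>\ln^3n$. By Lemma 5, the indices of these two kinds together contribute at most $\nu/16$ to $\sum_ky_{kh}$. If $h\notin V_k$, then $A_{k,h}(\tau_h)\le2B_k(\tau_h)$, so those indices contribute at most $2\rho\le\nu/50$. The remaining indices contribute at least $\nu/8$.

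Let $X_k$ be the sum of $y_{kh}$ over the $h\in V_k\setminus V'_k$ with $y_{kh}\le\ln^3n$, and let $Y_k=\lambda_kZ_k$. We have shown that $\sum_kX_k\ge J\nu/16=n/32$. Also $\sum_kY_k=L\rho\le3n/200$. Thus
$$\sum_k(X_k-Y_k)>n/100.$$

On the other hand, if $X_k>0$, then
$$X_k-Y_k\le\frac{X_k^2}{X_k+Y_k}\le X_k\sum_{h\in V_k\setminus V_k'}\frac{y_{kh}}{y_{kh}+Y_k}\le\Gamma_k\ln^3n,$$
because $X_k\le|V_k|\ln^3n$. The inequality $X_k-Y_k\le\Gamma_k\ln^3n$ also holds if $X_k=0$. Summing over $k$ contradicts (13). ∎

### 6.5. Proof of Theorem 1

Fix a bid $j$, and consider the allocations that give a bundle $S$ to $j$ and the rest to the flat bid. Lemma 1 supplies $R$ functions of $S$. Here $R=R_j+M+1$ in the separable case, and $R$ is the size of the relaxation in the general case with $N=1$.

We first prove a linear bound. The $2M$ functions $x_j^m$ and $z_j^m$ of $S$ are linearly independent modulo constants. To see this, suppose that $\sum_m(\alpha_mx_j^m+\beta_mz_j^m)$ is constant. The empty bundle and the singletons give $\alpha_m=-\beta_mf(1)$. The pairs then give $\beta_m+\beta_{m'}=0$ for all $m\ne m'$, so all coefficients vanish. Varying the prices shows that the $2M$ functions lie in the span of the $R$ functions and the constants. Hence $R\ge2M$. In the separable case we get $R_j\ge M$, and so $R_j\ge R/3$. It therefore suffices to bound $R$.

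Let $J=\lfloor\min\{c_0\varepsilon^{-1/2},\,n/(2\ln^3n)\}\rfloor$ for a small absolute constant $c_0>0$. If $J<2\ln n$, then $\varepsilon^{-1/2}=O(\ln M)$, and the linear bound proves the theorem.

Otherwise, use Section 4 with $L=2J+1$, and let
$$\gamma=\tfrac14\min_t(\phi_t-\kappa_t)=\Theta(1/J).$$
Given a balanced design, assign to each $m\in U_h$ the index $t_m=\tau_h$ and the number
$$q_m=(-1)^{(b_h)_m}\,\frac{\gamma}{\phi_{\tau_h}-\kappa_{\tau_h}}.$$
Set $q_m=0$ for the other probes. Then $|q_m|\le\frac14$. Since the $\tau_h$ are distinct, $\omega_t\le\nu/2\le6\Delta$. Give all $N$ bids the prices of Lemma 2.

By (4) and $\varepsilon$-accuracy, the bound equals $a([M])-\gamma\rho$ for some $\rho$ with $0\le\gamma\rho\le100\varepsilon M$. Hence $\rho=O(\varepsilon MJ)=O(c_0^2\nu)$, which is at most $\nu/200$ for small $c_0$.

By (5), the cost minus the bound at $S(x,s)$, divided by $\gamma$, has the form (8), with
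$$\alpha(s,\tau)=\frac{|\phi_s-\kappa_\tau|}{\phi_\tau-\kappa_\tau}=O(J)\le n.$$
Proposition 1 now gives $R\ge nJ/\ln^7n=\Omega(M\min\{M,\varepsilon^{-1/2}\}/\ln^{10}M)$. ∎

## 7. A smaller relaxation

Rounding the discounts to multiples of $\varepsilon$ would leave about $1/\varepsilon$ rates per bid. We use far fewer rates and interpolate between them. One cardinality equation per interval makes the error of second order.

PROOF OF THEOREM 3. System (2) has $O(M^2)$ inequalities per bid. It therefore suffices to achieve $O(M\varepsilon^{-1/2}\ln M)$ when $\varepsilon\ge M^{-2}$. Let $\eta^2=(1-\delta)\varepsilon/2000$. We describe the subsystem of one bid and omit its index.

*Runs.* Partition $[M]$ into intervals $[i_0,i_1]$, called runs, as follows. The size $M$ is a run of its own. Among the other sizes, a new run starts whenever one of
$$\lfloor\log_{1+\eta}i\rfloor,\qquad\lfloor f(i)/\eta\rfloor,\qquad\Big\lfloor\log_{1+\eta}\max\Big\{f(i)-f(i+1),\frac{\eta^2}{2M}\Big\}\Big\rfloor$$
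changes. All three are monotone in $i$, the last by concavity or convexity. So there are $O(\eta^{-1}\ln(M/\eta))=O(\varepsilon^{-1/2}\ln M)$ runs.

Let $\bar f$ interpolate $f$ linearly between the ends of a run. On that run,
$$i_1-i_0\le\eta i_0,\qquad f(i_0)-f(i_1)\le\eta,\qquad|f-\bar f|\le\eta^2.\tag{14}$$
For the last inequality, note that either all decrements of $f$ in the run are at most $\eta^2/M$, or they lie within a factor $1+\eta$ of each other. In the first case the total drop is at most $\eta^2$. In the second, $|f-\bar f|\le\eta\,(f(i_0)-f(i_1))$.

*Constraints.* Each run has scalar variables $v^0,v^1$ and vectors $y^0,y^1\in\mathbb R^M$, with
$$0\le y_m^e\le v^e,\qquad i_0v^e\le|y^e|\le i_1v^e\quad(e=0,1),\qquad|y^0|+|y^1|=i_0v^0+i_1v^1.\tag{15}$$
With sums taken over the runs, we also impose
$$\sum(v^0+v^1)\le1,\qquad x=\sum(y^0+y^1),\qquad z\ge\sum\big(f(i_0)y^0+f(i_1)y^1\big)-\eta^2x.\tag{16}$$
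This uses $O(M)$ inequalities per run.

The empty bundle corresponds to the zero solution. For any other bundle $S$, use only the run containing $|S|$. Choose $v^0,v^1\ge0$ with $v^0+v^1=1$ and $i_0v^0+i_1v^1=|S|$, and put $y^e=v^e\mathbf 1_S$. By (14), all constraints hold. Thus we have a separable relaxation.

*Accuracy.* Consider a feasible point and a run of positive weight, scaled so that $v^0+v^1=1$. Put
$$y=y^0+y^1,\qquad C=f(i_0)\,Q\cdot y^0+f(i_1)\,Q\cdot y^1.$$
We claim that some random bundle $S$ with marginals $y$ satisfies
$$\mathbb E\,c(S)\le C+300\eta^2|y|.\tag{17}$$

By (15), $|y^0|>i_0v^0$ holds if and only if $|y^1|<i_1v^1$. While this holds and some $m$ has $y_m^0>0$ and $y_m^1<v^1$, move as much mass from $y_m^0$ to $y_m^1$ as (15) permits. This preserves $y$, does not increase $C$, and stops after at most $M$ moves.

Suppose that it stops with $|y^e|=i_ev^e$ for $e=0,1$. Each $y^e/v^e$ with $v^e>0$ is then a mixture of bundles of size $i_e$. The resulting random bundle has expected cost $C$.

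Otherwise, both $v^e$ are positive. Let $u^e=y^e/v^e$, and let $K$ be the support of $u^0$. Since no move is possible, $u^0\le\mathbf 1_K\le u^1$. Hence $u^0$, $u^1$ and $y$ all lie within $\ell_1$-distance
$$|u^1|-|u^0|\le i_1-i_0\le\eta|y|$$
of $\mathbf 1_K$. Take a random bundle $S$ with marginals $y$ and size in $[i_0,i_1]$. The equation in (15) gives
$$f^*:=v^0f(i_0)+v^1f(i_1)=\mathbb E\,\bar f(|S|).$$
It follows that
$$C-f^*\,Q\cdot y=\sum_ev^e\big(f(i_e)-f^*\big)\,Q\cdot(u^e-\mathbf 1_K),$$
$$\mathbb E\big[\bar f(|S|)Q(S)\big]-f^*\,Q\cdot y=\mathbb E\big[(\bar f(|S|)-f^*)(Q(S)-Q(K))\big].$$
Rates in the run differ by at most $\eta$, prices are at most $100$, and $\mathbb E|S\triangle K|=\|y-\mathbf 1_K\|_1$. So both right-hand sides are at most $100\eta^2|y|$ in absolute value. Replacing $\bar f$ by $f$ adds at most $100\eta^2|y|$. This proves (17).

Mix these random bundles according to the weights of the runs, and give the remaining probability to the empty bundle. By (16), we obtain for each $j\in[N]$ a random bundle with marginals $x_j$ and expected cost at most $Q_j\cdot z_j+400\eta^2|x_j|$. For the flat bid, take any random bundle with marginals $x_0$. By (3),
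$$\mathrm{LP}\le\text{bound}+400\eta^2M.$$
Finally, $400\eta^2M=\varepsilon(1-\delta)M/5\le\varepsilon\,\mathrm{LP}$. ∎

## 8. Conclusions

Among relaxations with price-independent constraints, the formulation of [10] has optimal worst-case size, up to a constant factor, for the bound it gives. For concave or convex discounts bounded away from 100% and moderate prices, tolerating a loss $\varepsilon$ reduces the $M$ copies of each item variable to about $\varepsilon^{-1/2}$. In the worst case, no separable relaxation improves on this by more than a power of $\ln M$.

The lower bounds concern a fixed system of constraints. They do not limit the number of cuts that an algorithm selects after it has seen the prices. Three questions remain open:

1. Can the logarithmic factors between Theorems 1 and 3 be removed?
2. For $\varepsilon>0$, can several bids save inequalities by sharing auxiliary variables?
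3. Does Theorem 3 extend to discount functions that are neither concave nor convex?
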